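# A Short Proof of the Validity of the Robust Kernel Stein Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Briol (2025) proved that a bootstrap test based on the kernel Stein discrepancy (KSD) is calibrated on a KSD-ball around the model and consistent outside it. Their proof rests on a bootstrap theorem for degenerate V-statistics. We give a short, self-contained proof that uses the central limit theorem only on the real line. The KSD is the standard deviation of the integral of a Gaussian process, and conditioning on that process turns both the statistic and its bootstrap version into ordinary sample means. The argument needs no spectral decomposition, truncation or tightness estimate, and it lowers the required moment from four to two. It also gives short proofs of the two accompanying results on Huber contamination, one of which needs a correction at test levels above $1/2$.

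## 1. Introduction

A goodness-of-fit test uses a sample from an unknown distribution $Q$ to assess a model $P$. Tests based on the *kernel Stein discrepancy* (KSD; Chwialkowski et al., 2016; Liu et al., 2016) can do so when the density of $P$ is unnormalized. To tolerate small model errors, Liu and Briol (2025) enlarged the null hypothesis to a KSD-ball around $P$. Their main result, Theorem 4 of that paper, states that subtracting the radius from the statistic and keeping the usual bootstrap threshold gives a calibrated and consistent test.

The difficulty in this theorem is to show that the bootstrap reproduces the distribution of the norm of an infinite-dimensional sample mean. Liu and Briol take this from the V-statistic theory of Arcones and Giné (1992), on which the equivalence tests of Liu and Gandy (2026) are also built. One can instead quote a bootstrap central limit theorem (CLT) in Hilbert space (Giné and Zinn, 1990; Dehling et al., 2015), which again leaves the difficulty inside a citation.

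The nearest attempt at an elementary treatment is that of Fernández and Rivera (2022), whose framework avoids V-statistics. They diagonalize the covariance operator, pass to the limit in finitely many coordinates, and control the remaining coordinates by a tightness condition. That condition must be checked for both the statistic and the bootstrap.

We replace these steps by one identity, which writes the Laplace transform of the squared statistic as an average of characteristic functions of *real* sample means. Table 1 compares the approaches. Our contributions are as follows:

1. In Section 3, we obtain the main theorem of Liu and Briol in full, under a weaker moment condition and with an explicit bound on the Type-II error. The complete proof, including the validity of the bootstrap, is Appendix A.1.
2. In Section 4, we use the same tools for their two results on qualitative robustness. We recover the result for tilted kernels as stated. For stationary kernels, we prove their statement for levels $\alpha\le 1/2$ and a one-sided version for all $\alpha$, and we show that the two-sided statement fails at $\alpha=6/7$.

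| Approach | Limit theorem used | Treatment of infinite dimension |
|---|---|---|
| Liu and Briol (2025) | Bootstrap for degenerate V-statistics, and asymptotic normality of non-degenerate ones | Inside the cited theorems |
| Fernández and Rivera (2022) | Multivariate CLT | Spectral theorem, truncation and tightness |
| This paper | CLT on $\mathbb R$ | Fubini's theorem |

*Table 1: Ingredients of three approaches to the asymptotics of kernel tests.*

The individual ingredients are classical. The Gaussian process form of a kernel discrepancy is in Ritter (2000) and Kanagawa et al. (2018, Proposition 6.1). Linearizing the exponential of a square by a Gaussian average is the Hubbard–Stratonovich transformation (Hubbard, 1959), also familiar from the proof of the Minlos–Sazonov theorem. The scalar bootstrap CLT, which we reprove, is due to Bickel and Freedman (1981) and Singh (1981). From Liu and Briol we keep the reduction by the triangle inequality, which builds on Sun and Zou (2023), the coupling of clean and contaminated samples, and the use of a distant point mass. Our contribution is to combine these into a proof of bootstrap validity, which we have not seen elsewhere.

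## 2. Background

We write $|\cdot|$ for the Euclidean norm, $\Rightarrow$ for convergence in distribution, and $Rf=\int f\,dR$. The class $\mathcal C_b^1$ consists of bounded, continuously differentiable functions with bounded gradient. The class $\mathcal C_b^2$ consists of those that are also twice differentiable with bounded Laplacian.

### 2.1 The Kernel Stein Discrepancy as a Norm

We use the setting of Liu and Briol throughout. The model $P$ has a positive, continuously differentiable density $p$ on $\mathbb R^d$, with score $s_p=\nabla\log p$. The kernel is
$$k(x,x')=w(x)\,h(x-x')\,w(x'),$$
where $h\in\mathcal C_b^2$ is a stationary reproducing kernel, $w\in\mathcal C_b^1$, and the derivatives $\partial_{x_j}\partial_{x'_j}k$ are continuous.

For such a kernel, the reproducing kernel Hilbert space $\mathcal H_k$ is separable. The map $x\mapsto k(x,\cdot)\in\mathcal H_k$ has continuous partial derivatives, whose inner products are the corresponding derivatives of $k$ (Steinwart and Christmann, 2008, Lemmas 4.33 and 4.34). Hence
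$$\phi(x):=s_p(x)\,k(x,\cdot)+\nabla_xk(x,\cdot)$$
is a continuous map into $\mathcal H:=\mathcal H_k^d$, and $\langle f,\phi(x)\rangle=s_p(x)^\top f(x)+\nabla^\top f(x)$ for $f\in\mathcal H$. The *Stein kernel* is $u_p(x,x')=\langle\phi(x),\phi(x')\rangle$. Since $h$ is even, $\nabla h(0)=0$, and therefore
$$\|\phi(x)\|^2=h(0)\,|w(x)s_p(x)+\nabla w(x)|^2-w(x)^2\,\nabla^\top\nabla h(0).\tag{1}$$

Let $\mathcal P_2$ be the set of probability measures $Q$ with $Q|ws_p|^2<\infty$. By (1), every such $Q$ has $Q\|\phi\|^2<\infty$. Writing $\mu_Q:=Q\phi$, the KSD is
$$D(Q,P):=\sup_{\|f\|\le1}\big|Q(s_p^\top f+\nabla^\top f)\big|=\|\mu_Q\|.$$

If $P|s_p|<\infty$, then $\mu_P=0$ (Gorham and Mackey, 2017, Proposition 1). Indeed, each $f\in\mathcal H_k$ is bounded with bounded gradient, so $pf$ and $\partial_j(pf)$ are integrable and $\int\partial_j(pf)\,dx=0$.

### 2.2 The Robust KSD Test

Let $\mathbb X_n=(X_1,\dots,X_n)$ be the first $n$ terms of an i.i.d. sequence from $Q$, with empirical measure $Q_n$. Let $W\sim\mathrm{Multinomial}(n;1/n,\dots,1/n)$ be independent of the data. Then $Q_n^*:=n^{-1}\sum_iW_i\delta_{X_i}$ is the empirical measure of $n$ independent draws from $Q_n$. The statistic and its bootstrap version are
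$$D(\mathbb X_n)=\Big\|\frac1n\sum_{i=1}^n\phi(X_i)\Big\|,\qquad D_W(\mathbb X_n)=\Big\|\frac1n\sum_{i=1}^n(W_i-1)\phi(X_i)\Big\|.$$
Their squares are the usual V-statistics with kernel $u_p$. We write $\Pr_W$ and $\mathbb E_W$ for probability and expectation over $W$ with the data fixed.

For a level $\alpha\in(0,1)$, the threshold is
$$q_n:=\inf\{t:\Pr\nolimits_W(D_W(\mathbb X_n)\le t)\ge1-\alpha\}.$$
Given $\theta\ge0$, the *robust KSD test* rejects the hypothesis $D(Q,P)\le\theta$ when $\max(0,D(\mathbb X_n)-\theta)>q_n$. Since $q_n\ge0$, its rejection probability is
$$\beta_n^\theta(Q):=\Pr\big(D(\mathbb X_n)-\theta>q_n\big).$$
The *standard KSD test* is the case $\theta=0$, for which we write $\beta_n:=\beta_n^0$.

### 2.3 Limit Theorems on the Real Line

Besides the strong law of large numbers and the CLT for i.i.d. real variables, we use two textbook facts (Feller, 1971, Chapters VIII and XIII).

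- **Lindeberg's theorem, bounded case.** Suppose $S_n$ is a sum of independent, centered real variables, each bounded in absolute value by a constant $c_n\to0$. If $\operatorname{Var}S_n\to s^2\in[0,\infty)$, then $S_n\Rightarrow\mathcal N(0,s^2)$.
- **Continuity theorem.** If $V_n,V$ are non-negative real random variables and $\mathbb Ee^{-\lambda V_n}\to\mathbb Ee^{-\lambda V}$ for all $\lambda>0$, then $V_n\Rightarrow V$.

## 3. The Robust KSD Test is Calibrated and Consistent

The following result is proved in Appendix A.1.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $\theta\ge0$.*

1. *(Calibration) We have*
$$\sup_{Q\in\mathcal P_2:\ D(Q,P)\le\theta}\ \limsup_{n\to\infty}\ \beta_n^\theta(Q)\le\alpha.$$
2. *(Consistency) If $Q\in\mathcal P_2$ and $D(Q,P)>\theta$, then $\beta_n^\theta(Q)\to1$. More precisely, for every $n$,*
$$1-\beta_n^\theta(Q)\le\frac{4\,\mathbb E_{X\sim Q}[u_p(X,X)]}{\alpha n\,(D(Q,P)-\theta)^2}.$$

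This contains Liu and Briol (2025, Theorem 4), which assumes $Q|ws_p|^4<\infty$.

Consistency will follow from Markov's inequality. For calibration, define
$$T_n:=\sqrt n\,\|\mu_{Q_n}-\mu_Q\|,\qquad T_n^*:=\sqrt n\,\|\mu_{Q_n^*}-\mu_{Q_n}\|=\sqrt n\,D_W(\mathbb X_n).$$
Under the null hypothesis, the triangle inequality gives $\sqrt n\,(D(\mathbb X_n)-\theta)\le T_n$. It therefore suffices to compare $T_n$ with $T_n^*$.

**Proposition 2.** *Let $Q\in\mathcal P_2$. There is a random variable $\sigma\ge0$ such that $T_n\Rightarrow\sigma$ and, conditionally on almost every data sequence, $T_n^*\Rightarrow\sigma$. The distribution function of $\sigma$ is continuous unless $\phi$ is $Q$-almost surely constant.*

The limit has a simple description. Draw a centered Gaussian process $g$ with covariance $u_p$. Then $\sigma^2$ is the variance of the function $g$ under $Q$, which is the variance in the ordinary CLT for $Q_ng$.

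**Remark 1 (Order of the supremum and the limit).** Liu and Briol ask whether calibration is uniform over the ball. In general it is not. Suppose $\inf_x\|\phi(x)\|<\theta<\sup_x\|\phi(x)\|$, and fix $b$ with $c:=\theta-\|\phi(b)\|>0$. For small $\eta>0$, continuity gives a point $a$ with $\|\phi(a)\|=\theta+\eta$. Then $Q=(c\delta_a+\eta\delta_b)/(c+\eta)$ satisfies $D(Q,P)\le\theta$. With probability $(c/(c+\eta))^n$, every observation equals $a$, so $q_n=0$ and the test rejects. Letting $\eta\to0$ shows that the supremum of $\beta_n^\theta$ over the ball is $1$ for every $n$.

## 4. Consequences for the Standard KSD Test

For $\epsilon\in[0,1]$, *Huber's contamination model* $\mathcal P(P;\epsilon)$ consists of all mixtures $(1-\epsilon')P+\epsilon'R$, where $0\le\epsilon'\le\epsilon$ and $R$ is any probability measure. The standard test is *qualitatively robust* along a sequence $\epsilon_n$ if $\sup_{Q\in\mathcal P(P;\epsilon_n)}|\beta_n(Q)-\beta_n(P)|\to0$.

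### 4.1 Stationary Kernels Are Sensitive to Outliers

The next result is proved in Appendix A.2.

**Theorem 3.** *Suppose $w\equiv1$, $h(0)>0$, $P|s_p|^2<\infty$, and $s_p$ is unbounded. If $n\epsilon_n\to\infty$, then for every $\alpha\in(0,1)$,*
$$\sup_{Q\in\mathcal P(P;\epsilon_n)}\big(\beta_n(Q)-\beta_n(P)\big)\to1-\alpha.$$
*If $\alpha\le1/2$, the same limit holds with $|\beta_n(Q)-\beta_n(P)|$ in place of the difference.*

Thus qualitative robustness fails at every level. Liu and Briol (2025, Theorem 1) further assume that
$$P|s_p|^4,\qquad \sup_z|s_p(z)|^4\,P\big[h(\cdot-z)^4\big],\qquad \sup_z|s_p(z)|^2\,P\big[|\nabla h(\cdot-z)|^2\big]\tag{2}$$
are finite, which we do not need. They state the limit with the absolute value for all $\alpha$, but their argument treats only the signed difference. The following example, verified in Appendix B, shows that some restriction on $\alpha$ is necessary. It does not affect the levels used in practice.

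**Proposition 4.** *Let $d=1$, $p(x)\propto\exp(-x^2/2+\sin(x^2))$, $h(u)=e^{-u^2/2}$, $w\equiv1$ and $\alpha=6/7$. The score is unbounded and the quantities in (2) are finite. Nevertheless, whenever $n\epsilon_n\to\infty$,*
$$\liminf_{n\to\infty}\sup_{Q\in\mathcal P(P;\epsilon_n)}|\beta_n(Q)-\beta_n(P)|\ge\frac9{4e^2}-\frac17>1-\alpha.$$

### 4.2 Tilted Kernels Tolerate Small Contamination

Our last result is Liu and Briol (2025, Theorem 3). We prove it in Appendix A.3.

**Theorem 5.** *Suppose $P|s_p|<\infty$ and $\sup_x|w(x)s_p(x)|<\infty$. If $\epsilon_n=o(n^{-1/2})$, then for every $\alpha\in(0,1)$,*
$$\sup_{Q\in\mathcal P(P;\epsilon_n)}|\beta_n(Q)-\beta_n(P)|\to0.$$

## 5. Conclusion and Discussion

The robust KSD test depends on a Hilbert-valued mean only through its norm. Proposition 2 accordingly proves convergence of the norm alone, which is less than a Hilbert-space CLT and can be reached by scalar arguments. Its proof uses no property of Stein kernels, so it applies to any square-integrable feature map into a separable Hilbert space. It gives no rate of convergence, and by Remark 1 a rate that is uniform over the ball would require further assumptions.

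---

## Appendix A. Proofs

### A.1 Proof of Theorem 1 and Supporting Results

*Overview.* Lemma 6 bounds the bootstrap threshold. Lemma 7, a standard fact (compare van der Vaart, 1998, Lemma 23.3), converts convergence of distributions into calibration. We prove them in Appendix A.1.1, Proposition 2 in Appendix A.1.2, and the theorem in Appendix A.1.3.

**Lemma 6.** *For $v_1,\dots,v_n\in\mathcal H$, we have $\mathbb E_W\|\sum_i(W_i-1)v_i\|^2\le\sum_i\|v_i\|^2$. Consequently,*
$$q_n^2\le\frac1{\alpha n^2}\sum_{i=1}^n\|\phi(X_i)\|^2.$$

**Lemma 7.** *Suppose $S_n\Rightarrow S$, where $S$ has a continuous distribution function $F$. Let $F_n$ be random distribution functions with $F_n(t)\to F(t)$ in probability for each $t$, and let $c_n=\inf\{t:F_n(t)\ge1-\alpha\}$. Then $\Pr(S_n>c_n)\to\alpha$.*

#### A.1.1 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Since $\mathbb E[(W_i-1)(W_j-1)]=\mathbf 1\{i=j\}-1/n$, the expectation equals $\sum_i\|v_i\|^2-n^{-1}\|\sum_iv_i\|^2$. Markov's inequality gives $q_n^2\le\alpha^{-1}\mathbb E_W[D_W(\mathbb X_n)^2]$, and the second claim follows. ∎

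*Proof of Lemma 7.* For small $\delta>0$, choose $a,b$ with $F(a)=1-\alpha-\delta$ and $F(b)=1-\alpha+\delta$. With probability tending to one, $F_n(a)<1-\alpha<F_n(b)$, and then $a\le c_n\le b$. Hence
$$\Pr(S_n>b)-o(1)\le\Pr(S_n>c_n)\le\Pr(S_n>a)+o(1).$$
The outer terms converge to $\alpha-\delta$ and $\alpha+\delta$. Let $\delta\to0$. ∎

#### A.1.2 Proof of Proposition 2

*Step 1: the Gaussian identity.* Let $(e_j)$ be an orthonormal basis of $\mathcal H$. Let $Z=(Z_j)$ be independent standard normal variables, independent of the data and the weights. For $v\in\mathcal H$, the series
$$G(v):=\sum_jZ_j\langle v,e_j\rangle$$
converges almost surely and in $L^2$. Setting $G(v)=0$ where it diverges makes $G$ jointly measurable in $(Z,v)$. It is a centered Gaussian process with $\mathbb E[G(v)G(v')]=\langle v,v'\rangle$. Put $g(x):=G(\phi(x))$.

Let $R\in\mathcal P_2$. Since $\mathbb E[Rg^2]=R\|\phi\|^2<\infty$, we have $g\in L^2(R)$ almost surely. By Fubini's theorem, each of $\mathbb E[(Rg)^2]$, $\mathbb E[Rg\cdot G(\mu_R)]$ and $\mathbb E[G(\mu_R)^2]$ equals $\|\mu_R\|^2$. Thus $Rg=G(\mu_R)$ almost surely.

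It follows that $R'g-Rg\sim\mathcal N(0,\|\mu_{R'}-\mu_R\|^2)$ for any $R,R'\in\mathcal P_2$. Equivalently,
$$\exp\Big(-\frac{t^2n}2\|\mu_{R'}-\mu_R\|^2\Big)=\mathbb E_Z\exp\big(it\sqrt n\,(R'g-Rg)\big),\qquad t\in\mathbb R.\tag{3}$$
Finitely supported measures belong to $\mathcal P_2$, so (3) applies to every realization of $Q_n$ and $Q_n^*$. Define $\sigma:=(\operatorname{Var}_Qg)^{1/2}$, which is a function of $Z$.

*Step 2: the statistic.* For almost every $Z$, the variables $g(X_i)$ are i.i.d. with variance $\sigma^2<\infty$. By (3), Fubini's theorem, the scalar CLT and bounded convergence,
$$\mathbb E\,e^{-t^2T_n^2/2}=\mathbb E_Z\,\mathbb E_X\,e^{it\sqrt n\,(Q_ng-Qg)}\longrightarrow\mathbb E_Z\,e^{-t^2\sigma^2/2}.$$
The continuity theorem gives $T_n^2\Rightarrow\sigma^2$, so $T_n\Rightarrow\sigma$.

*Step 3: the bootstrap.* By the strong law applied conditionally on $Z$, almost every realization of $Z$ and the data sequence satisfies
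$$Q_ng\to Qg,\qquad Q_ng^2\to Qg^2<\infty.\tag{4}$$
Fix such a realization. The second limit implies $g(X_n)^2/n\to0$, and hence $n^{-1/2}\max_{i\le n}|g(X_i)-Q_ng|\to0$. Under resampling, $\sqrt n\,(Q_n^*g-Q_ng)$ is a sum of $n$ independent centered terms, each bounded by this quantity. Its variance is $Q_ng^2-(Q_ng)^2\to\sigma^2$. By Lindeberg's theorem, it converges in distribution to $\mathcal N(0,\sigma^2)$.

By Fubini's theorem, for almost every data sequence, (4) holds for almost every $Z$. For such a sequence and every $t$, identity (3) and bounded convergence give
$$\mathbb E_W\,e^{-t^2(T_n^*)^2/2}=\mathbb E_Z\,\mathbb E_W\,e^{it\sqrt n\,(Q_n^*g-Q_ng)}\longrightarrow\mathbb E_Z\,e^{-t^2\sigma^2/2}.$$
Hence $T_n^*\Rightarrow\sigma$.

*Step 4: continuity of the limit.* If $\phi$ is not $Q$-almost surely constant, then one of its coordinates, say $f=\langle\phi,e_1\rangle$, has $\operatorname{Var}_Qf>0$. Almost surely, $g=Z_1f+\tilde g$ in $L^2(Q)$, where $\tilde g$ depends only on $Z_2,Z_3,\dots$. Given these variables,
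$$\sigma^2=Z_1^2\operatorname{Var}_Qf+2Z_1\operatorname{Cov}_Q(f,\tilde g)+\operatorname{Var}_Q\tilde g$$
is a non-constant quadratic polynomial in $Z_1$. It takes any given value with probability zero, so $\sigma$ has no atoms. ∎

#### A.1.3 Proof of Theorem 1

*Calibration.* Let $Q\in\mathcal P_2$ with $\|\mu_Q\|\le\theta$. If $\phi$ is $Q$-almost surely constant, then $D(\mathbb X_n)=\|\mu_Q\|\le\theta$ almost surely, and $\beta_n^\theta(Q)=0$. Otherwise, Proposition 2 allows us to apply Lemma 7 with $S_n=T_n$ and $F_n(t)=\Pr_W(T_n^*\le t)$, for which $c_n=\sqrt n\,q_n$. Since $\sqrt n\,(D(\mathbb X_n)-\theta)\le T_n$,
$$\beta_n^\theta(Q)\le\Pr(T_n>\sqrt n\,q_n)\longrightarrow\alpha.\tag{5}$$
The inequality in (5) is an equality when $\theta=0$, since then $\mu_Q=0$.

*Consistency.* Let $m:=Q\|\phi\|^2$. Independence gives $\mathbb E[T_n^2]\le m$, and Lemma 6 gives $\mathbb E[q_n^2]\le m/(\alpha n)$. If the test does not reject, the triangle inequality yields $D(Q,P)-\theta\le T_n/\sqrt n+q_n$. The right-hand side has second moment at most
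$$\frac{2m}n+\frac{2m}{\alpha n}\le\frac{4m}{\alpha n}.$$
Markov's inequality gives the stated bound. ∎

### A.2 Proof of Theorem 3

By (1), $\|\phi\|$ is unbounded. Since $\phi$ is continuous and $p>0$, it is not $P$-almost surely constant. As $\mu_P=0$, (5) gives $\beta_n(P)\to\alpha$.

Fix $n$. Generate a sample from $Q_z=(1-\epsilon_n)P+\epsilon_n\delta_z$ by taking a sample from $P$ and replacing each point by $z$ with probability $\epsilon_n$. Use the same randomness for all $z$, and let $M\sim\mathrm{Binomial}(n,\epsilon_n)$ count the replacements. Let $z$ run through a sequence with $L:=\|\phi(z)\|\to\infty$. The clean observations stay fixed, so the triangle inequality and Lemma 6 give
$$\frac{nD(\mathbb X_n)}L\to M,\qquad\limsup\frac{nq_n}L\le\sqrt{M/\alpha}.$$
If $M>1/\alpha$, the test therefore rejects for all sufficiently large $L$. By Fatou's lemma,
$$\sup_z\beta_n(Q_z)\ge\Pr(M>1/\alpha).$$
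The right-hand side tends to $1$ when $n\epsilon_n\to\infty$, which proves the first claim. For the second, note that $\beta_n(P)-\beta_n(Q)\le\beta_n(P)\to\alpha$, and $\alpha\le1-\alpha$ when $\alpha\le1/2$. ∎

### A.3 Proof of Theorem 5

By (1), $\tau:=\sup_x\|\phi(x)\|^2$ is finite. If $\phi$ is $P$-almost surely constant, then $\phi\equiv\mu_P=0$ by continuity and positivity of $p$, and the test never rejects. Otherwise, it suffices to show that $\beta_n(Q^{(n)})\to\alpha$ for every sequence $Q^{(n)}\in\mathcal P(P;\epsilon_n)$, since this includes $Q^{(n)}=P$.

Let $\mathbb X_n$ be a sample from $P$. Obtain a sample $\mathbb X_n'$ from $Q^{(n)}$ by independently replacing each point, with probability at most $\epsilon_n$, by a draw from the contaminating distribution. Each replacement changes $\phi(X_i)$ by at most $2\sqrt\tau$ in norm. The triangle inequality and Lemma 6 give
$$\sqrt n\,\mathbb E|D(\mathbb X_n')-D(\mathbb X_n)|\le2\sqrt{\tau n}\,\epsilon_n\to0,$$
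$$n\,\mathbb E|D_W(\mathbb X_n')-D_W(\mathbb X_n)|^2\le4\tau\epsilon_n\to0.$$

Apply Proposition 2 with $Q=P$, and let $F$ be the continuous distribution function of $\sigma$. Since $\mu_P=0$, the first bound gives $\sqrt n\,D(\mathbb X_n')\Rightarrow\sigma$.

Let $F_n$ and $F_n'$ be the conditional distribution functions of $\sqrt n\,D_W(\mathbb X_n)$ and $\sqrt n\,D_W(\mathbb X_n')$. For $\delta>0$, the second bound and Markov's inequality give
$$F_n(t-\delta)-r_n\le F_n'(t)\le F_n(t+\delta)+r_n,$$
where $r_n\ge0$ and $\mathbb E[r_n]\le4\tau\epsilon_n/\delta^2\to0$. Almost surely $F_n\to F$ pointwise, and $F$ is continuous, so $F_n'(t)\to F(t)$ in probability. Lemma 7 now gives $\beta_n(Q^{(n)})\to\alpha$. ∎

## Appendix B. Proof of Proposition 4

*Overview.* We choose outliers for which the rescaled bootstrap sum lies near the lattice $\mathbb Z^2$, while the observed sum lies near the center of a lattice square. The observed norm can then be smaller than that of every nonzero lattice point.

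*The assumptions.* The score is $s_p(x)=x(2\cos(x^2)-1)$, which is unbounded and satisfies $|s_p(x)|\le3|x|$. We have $p(x)\le Ce^{-x^2/2}$, and so $P[h(\cdot-z)]\le C'e^{-z^2/4}$. Both $h^4$ and $(h')^2$ are at most $h$. Hence the quantities in (2) are finite, and $\beta_n(P)\to6/7$ as in Appendix A.2.

*The contamination.* For $r\in[-3,1]$ and $z>0$, choose $x_r\in[z,z+\pi/z]$ with $2\cos(x_r^2)-1=r$. This is possible because $x^2$ varies by at least $2\pi$ on that interval. Put $v_\pm:=\pm k(\pm z,\cdot)$. These are unit vectors with $\langle v_+,v_-\rangle=-e^{-2z^2}$. Since $\|\partial_xk(x,\cdot)\|=1$ and $x_r-z\to0$,
$$\|z^{-1}\phi(\pm x_r)-rv_\pm\|\to0\qquad\text{as }z\to\infty.\tag{6}$$

Fix $n$ with $n\epsilon_n>2$, set $r=-3/(n\epsilon_n)$, and define
$$Q_z=(1-\epsilon_n)P+\frac1n(\delta_{x_1}+\delta_{-x_1})+\Big(\frac{\epsilon_n}2-\frac1n\Big)(\delta_{x_r}+\delta_{-x_r})\in\mathcal P(P;\epsilon_n).$$
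Use the same mixture labels and clean observations for all $z$. Let $M=(M_+,M_-)$ and $N=(N_+,N_-)$ count the observations at $\pm x_1$ and $\pm x_r$, respectively. Let $M^*$ and $N^*$ be the corresponding counts in the resample. By (6), as $z\to\infty$,
$$\frac{nD(\mathbb X_n)}z\to A_n:=|M+rN|,\qquad\frac{nD_W(\mathbb X_n)}z\to A_n^*:=|M^*-M+r(N^*-N)|.$$

Consider the event
$$E_n:=\{A_n<0.8\ \text{ and }\ \Pr\nolimits_W(A_n^*\le0.8)<1/7\}.$$
The vector $W$ takes finitely many values and $1-\alpha=1/7$. So on $E_n$ we have $nD(\mathbb X_n)/z<0.8<nq_n/z$ for all large $z$, and the test does not reject. Fatou's lemma gives
$$\inf_z\beta_n(Q_z)\le1-\Pr(E_n).\tag{7}$$

*The probability of $E_n$.* Now let $n\to\infty$. The vector $M$ converges in distribution to a pair of independent $\mathrm{Poisson}(1)$ variables, so
$$\Pr(M\in\{1,2\}^2)\to\frac9{4e^2}.$$
Also $r\to0$, and Chebyshev's inequality gives $rN_\pm\to-3/2$ in probability. On the event $\{M\in\{1,2\}^2\}$, therefore, $A_n=2^{-1/2}+o_{\Pr}(1)$, where $2^{-1/2}<0.8$.

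The inequality $A_n^*\le0.8$ requires either $M^*=M$ or $|r(N^*-N)|\ge0.2$. By Chebyshev's inequality, the second event has conditional probability at most $25r^2(N_++N_-)=o_{\Pr}(1)$. Given $M=(a,b)\in\{1,2\}^2$, the vector $M^*$ converges in distribution to independent Poisson variables with means $a$ and $b$. Each equals its mean with probability $e^{-1}$ or $2e^{-2}$, and both numbers are at most $e^{-1}$. Hence $\Pr_W(M^*=M)\le e^{-2}+o(1)$.

Since $e^{-2}<1/7$, we conclude that $\liminf_n\Pr(E_n)\ge9/(4e^2)$. Combining this with (7) and $\beta_n(P)\to6/7$,
$$\liminf_{n\to\infty}\ \sup_z\big(\beta_n(P)-\beta_n(Q_z)\big)\ge\frac9{4e^2}-\frac17>0.16>\frac17.\qquad∎$$
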